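\documentclass{article}
\usepackage{geometry,amsmath,amssymb,enumerate,amsthm}

\title{Uncertainty propagation through trained ReLU networks of any depth: Optimal closed forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
Thompson and McCrory expressed the mean and variance of a single-hidden-layer ReLU network with Gaussian input in terms of 1D and 2D Gaussian integrals. We give exact expressions for every moment at every depth, and prove that for each individual network they use Gaussian integrals of the smallest possible dimension. For almost all weights, the number of integrals of that dimension is also minimal, up to a factor which depends only on the dimension. The lower bounds are unconditional and apply to arbitrarily nested formulae.
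\end{abstract}

\section{Introduction}\label{sec:intro}

When the input to a trained regression model is a measurement, the uncertainty of that measurement has to be carried through to the prediction. Sampling does this approximately. A closed-form expression does it exactly, and also displays how the answer depends upon the input distribution.

Thompson and McCrory~\cite{TM} gave such expressions for the mean and variance of a multi-layer perceptron (MLP) with one hidden ReLU layer and multivariate Gaussian input. The only special functions involved are the univariate and bivariate Gaussian cumulative distribution functions (cdfs). They left open the extension to further hidden layers.

In this paper we determine exactly how far results of this kind extend. To each trained ReLU network and each $k\ge1$ we attach an integer $r$, which can be read off from the way its affine pieces meet. We give an explicit formula for the $k$th moment of the output using Gaussian cdfs of dimension at most $r$ (Theorem~\ref{thm:formula}). We then prove that no closed form with cdfs of smaller dimension exists, and we bound from below the number of $r$-dimensional cdfs required (Theorem~\ref{thm:lower}). Finally we compute $r$ for almost all weights (Theorem~\ref{thm:generic}), with the outcome shown in Table~\ref{tab:summary}.

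\begin{table}[h!]
\centering
\begin{tabular}{|c|ccc|}
\hline
Hidden layers & Mean & Variance & $k$th moment\\
\hline
One & $1$ & $\min(n,2)$ & $\min(n,k)$\\
Two or more & $n$ & $n$ & $n$\\
\hline
\end{tabular}
\caption{The dimension of Gaussian integral which is necessary and sufficient, for almost all weights. Here $n$ is the smaller of the input dimension and the first hidden width. The second row excludes networks whose output is an affine function of the first hidden layer.}
\label{tab:summary}
\end{table}

With two inputs, as in the battery test problem of~\cite{TM}, univariate and bivariate cdfs therefore suffice at every depth. With three inputs they already fail to give the mean of a network with four hidden units.

\subsection{Paper structure}

Earlier work is discussed in Section~\ref{related}, and Section~\ref{architecture} fixes notation for the network. The results are stated in Section~\ref{results} and checked on examples in Section~\ref{validation}. We conclude in Section~\ref{conclusions}. The theorems are proved in the appendices, the last of which treats degenerate inputs and other extensions.

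\section{Related work}\label{related}

Our starting point is~\cite{TM}, which combines the univariate formulae of~\cite{FH} with a closed form for the covariances, previously given as infinite series in~\cite{WNM}. Kuang and Lin~\cite{KL} obtain exact single-layer moments for several further activation functions and for residual layers. For deep networks, their method and the cumulant method of~\cite{Wu} are approximations. It is noted in~\cite{KL} that the multi-layer problem is $\#$P-hard, but hardness does not exclude a closed form for any given network.

The closest exact result for deep networks is due to Balestriero, Paris and Baraniuk~\cite{BPB}. In a study of generative models, they triangulate each affine region and apply inclusion--exclusion and truncated Gaussian moments~\cite{Tallis} (see also~\cite{KR}). The existence of some closed form for the first two moments, with integrals of the full input dimension, is implicit in their work. Our contribution is to find the least possible dimension for each network, to attain it, and to bound the number of integrals required. We are not aware of earlier lower bounds of either kind.

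We borrow several tools. Iterated jumps along flags go back to Varchenko and Gelfand~\cite{VG}. Koutschan, Ponomarchuk and Schicho~\cite{KPS}, from whom we take the term \emph{critical flag}, used them to find the fewest arguments needed to write a piecewise linear function as a combination of maxima. Our cones are a version of the classical dissection into orthoschemes; see~\cite{Owen,MHK} for its use with Gaussian probabilities. The differential equations for Gaussian cdfs come from~\cite{Plackett,KT}, and the geometry of generic ReLU networks is studied in~\cite{HR,RK}.

The lower bound belongs to the tradition of Liouville's theorem on integration in finite terms~\cite{Rosenlicht}, which was extended to error functions in~\cite{SSC}. Lemma~\ref{lem:derivations} is an adaptation of the method of Ax~\cite{Ax}, using the connection form as in~\cite{BCFN}. We prove these tools in the forms that we need.

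\section{Neural network architecture}\label{architecture}

We consider an MLP with input $V\in\RR^m$ and $L\ge1$ hidden layers of widths $p_1,\ldots,p_L$:
$$X^0=V,\qquad W^l=A_l^TX^{l-1}+c_l,\qquad X^l=(W^l)_+,\qquad Y=\beta^TX^L+d.$$
The entries of $W^l$ are the \emph{pre-activations}. We write $Y=f(V)$, $N=p_1+\cdots+p_L$ and $n=\min(m,p_1)$.

A \emph{pattern} is a set $\tau$ of hidden units. Replace the ReLU by the identity on the units in $\tau$ and by zero on the others. The pre-activation of unit $i$ then becomes an affine function $\ell_i^\tau$ of the input, and the output becomes an affine function $f^\tau$. The gradients of these functions all lie in the column space of $A_1$. The set of inputs at which the units with positive pre-activation are exactly those in $\tau$ is the convex \emph{region}
$$R_\tau=\{v:\ \ell_i^\tau(v)>0\text{ for }i\in\tau,\ \ \ell_i^\tau(v)\le0\text{ for }i\notin\tau\},$$
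on which $f=f^\tau$. We write $\cA$ for the finite set of hyperplanes $\{\ell_i^\tau=0\}$ with $\ell_i^\tau$ non-constant.

\section{Analytical uncertainty propagation results}\label{results}

Let $V$ be Gaussian with mean $\lambda$ and positive definite covariance $\Lambda$. Write $\psi_j(x;\Sigma)$ and $\Psi_j(x;\Sigma)$ for the density and cdf of the $j$-variate Gaussian distribution with zero mean and positive definite covariance $\Sigma$, with $\psi_0=\Psi_0=1$.

\subsection{Exact expressions}

Fix $k\ge1$ and let $g=f^k$. Near any point $v$ outside the hyperplanes of $\cA$, the function $g$ agrees with a polynomial, which we call $g_v$.

A \emph{flat} is $\RR^m$ or a non-empty intersection of members of $\cA$. A point of a flat is \emph{regular} if it lies in no smaller flat. A \emph{flag} of length $j\ge0$ is a chain of flats $F=(F_0\supset\cdots\supset F_j)$ in which $F_i$ has codimension $i$. For each $i\ge1$, designate one side of $F_i$ within $F_{i-1}$ as positive. The \emph{jump} $\Delta_Fg$ assigns a polynomial to each regular point $v$ of $F_j$, according to
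$$\Delta_{F_0}g(v)=g_v,\qquad \Delta_{F_0\ldots F_j}g(v)=\Delta_{F_0\ldots F_{j-1}}g(v^+)-\Delta_{F_0\ldots F_{j-1}}g(v^-).$$
Here $v^+$ and $v^-$ are points of $F_{j-1}$ close to $v$, on the positive and negative sides of $F_j$. The jump is locally constant in $v$, and the choice of sides affects only its sign.

A flag is \emph{critical} if its jump is not identically zero. The \emph{order} $r(g)$ is the greatest length of a critical flag, or $0$ if $g=0$. A \emph{junction} is the last flat of a critical flag of length $r(g)$, and $\kappa(g)$ is the number of junctions. No flat has codimension above $n$, so $r(g)\le n$.

Now fix an inner product on $\RR^m$ and a reference point $o$ such that, in every flat, the point nearest to $o$ is regular. This excludes only finitely many hyperplanes of choices for $o$. Given a flag $F$ of length $j$, let $o_i$ be the point of $F_i$ nearest to $o$, and take the positive side of $F_i$ to be the one not containing $o_{i-1}$. Define
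\begin{equation}\label{flag_data}
h_i=\|o_i-o_{i-1}\|,\qquad s_0(v)=1,\qquad s_i(v)=\frac{\langle o_i-o_{i-1},v-o\rangle}{h_i^2},\qquad P_F=\Delta_Fg(o_j).
\end{equation}
Define $B_F\in\RR^{m\times j}$ and $b_F\in\RR^j$ by $(B_F^Tv+b_F)_i=s_i(v)-s_{i-1}(v)$. The vectors $o_i-o_{i-1}$ are non-zero and orthogonal, so $B_F$ has rank $j$. The polynomial $P_F$ and the arrays $B_F,b_F$ do not depend on $(\lambda,\Lambda)$, and need to be computed only once for a trained network. Finally, write
$$\mu_F=B_F^T\lambda+b_F,\qquad\Sigma_F=B_F^T\Lambda B_F,\qquad\nabla_F=B_F^T\Lambda\nabla,$$
so that $\nabla_F$ is a vector of $j$ directional derivatives.

\begin{theorem}\label{thm:formula}
For every network, every $k\ge1$ and every $(\lambda,\Lambda)$,
\begin{equation}\label{main_formula}
\EE Y^k=\sum_{j=0}^{r(f^k)}\ \sum_{\substack{F\text{ critical}\\ \text{of length }j}}\ \sum_{|\alpha|\le k}\frac{\EE\left[(\nabla_F^\alpha P_F)(V)\right]}{\alpha!}\,\partial^\alpha\Psi_j(\mu_F;\Sigma_F),
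\end{equation}
where $\alpha$ is a multi-index with $j$ entries and $\partial$ acts on the first argument of $\Psi_j$. There are at most $(N+1)^n\prod_{l=1}^L(p_l+1)^n$ critical flags.
\end{theorem}

This is proved in Appendix~\ref{app:formula}. The expectations on the right are ordinary Gaussian moments, and so are polynomials in $(\lambda,\Lambda)$. For $k=1$ and $k=2$, which give the mean and variance, the contribution of a flag is (dropping subscripts)
\begin{equation}\label{low_moments}
\left[P(\lambda)+\tfrac12\mathrm{tr}(\Lambda\nabla^2P)\right]\Psi+\nabla P(\lambda)^T\Lambda B\,\nabla\Psi+\tfrac12\mathrm{tr}\left(B^T\Lambda(\nabla^2P)\Lambda B\,\nabla^2\Psi\right).
\end{equation}
The derivatives of $\Psi_j$ are explicit. For $S\subseteq\{1,\ldots,j\}$ with complement $S'$, and $\partial_S=\prod_{i\in S}\partial_i$, conditioning gives
\begin{equation}\label{conditional}
\partial_S\Psi_j(x;\Sigma)=\psi_{|S|}(x_S;\Sigma_{SS})\,\Psi_{|S'|}\left(x_{S'}-\Sigma_{S'S}\Sigma_{SS}^{-1}x_S;\ \Sigma_{S'S'}-\Sigma_{S'S}\Sigma_{SS}^{-1}\Sigma_{SS'}\right).
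\end{equation}
Repeated derivatives are removed by the following identity, which is proved in Lemma~\ref{lem:system}:
\begin{equation}\label{repeated}
(\partial_i\partial_S\Psi_j)_{i\in S}=-\Sigma_{SS}^{-1}\left[x_S\,\partial_S\Psi_j+\Sigma_{SS'}(\partial_l\partial_S\Psi_j)_{l\in S'}\right].
\end{equation}
A flag of length $j$ thus requires one Gaussian integral of dimension $j$, together with some of lower dimension.

\subsection{Optimality of the expressions}

Fix the network, and let $U$ be any non-empty connected open set of pairs $(\lambda,\Lambda)$. A \emph{closed form} for a function on $U$ is a finite list of analytic functions $U\to\CC$ which ends with that function, and in which each member is one of the following.
\begin{enumerate}[(i)]
\item A constant, an entry of $\lambda$ or $\Lambda$, the sum or product of two earlier members, or the reciprocal of an earlier member without zeros.
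\item A root of a monic polynomial whose coefficients are earlier members.
\item The exponential, or a logarithm, of an earlier member.
\item A \emph{Gaussian integral of dimension} $j\ge1$, meaning $\Psi_j(x;\Sigma)$ where the entries of $x$ and $\Sigma$ are real-valued earlier members and $\Sigma$ is positive definite on $U$.
\end{enumerate}
This includes Gaussian densities, trigonometric functions and their inverses, and any amount of nesting. The constants may depend on the weights in any way. Since $U$ may be small, formulae which are split into cases by inequalities are covered as well. The expressions in~\cite{TM} and in (\ref{main_formula}) are closed forms in this sense.

\begin{theorem}\label{thm:lower}
Take any network and $k\ge1$, let $r=r(f^k)$ and $\kappa=\kappa(f^k)$, and suppose $r\ge1$. If the Gaussian integrals in a closed form for $\EE Y^k$ have dimensions $j_1,\ldots,j_s$, then
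\begin{equation}\label{lower_bound}
\sum_{i=1}^s\nu(j_i,r)\ge\kappa,\qquad\text{where}\quad\nu(j,r)=\sum_{r\le e\le j}\binom je2^{j-e}.
\end{equation}
In particular, the closed form contains either an integral of dimension greater than $r$, or at least $\kappa\ge1$ integrals of dimension $r$.

The same holds for $\Var Y$, with $r=\max\{r(f),r(f^2)\}$ and with $\kappa$ the number of flats of codimension $r$ which are junctions of $f$ or of $f^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems~\ref{thm:formula} and~\ref{thm:lower} together say that \emph{$\EE Y^k$ has a closed form with Gaussian integrals of dimension at most $j$ if and only if $j\ge r(f^k)$}. No assumption on the weights is involved. The case $j=k=1$ gives a converse to the formula for the mean in~\cite{FH,TM}.

\begin{corollary}
The mean of a ReLU network has a closed form with only univariate Gaussian integrals if and only if $f$ can be computed by a network with one hidden layer.
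\end{corollary}

\begin{proof}
Sufficiency is the known formula. For necessity, Theorem~\ref{thm:lower} gives $r(f)\le1$. By Lemma~\ref{lem:cones} below, $f$ is almost everywhere an affine function plus a sum of terms $P_F\one\{s_1>1\}$. Continuity of $f$ makes the affine function $P_F$ vanish on $F_1=\{s_1=1\}$, so each term is a multiple of $(s_1-1)_+$. An affine function $\ell$ equals $\ell_+-(-\ell)_+$.
\end{proof}

Our last result evaluates the order for typical networks.

\begin{theorem}\label{thm:generic}
Fix the architecture. For Lebesgue almost all weights and biases, the following hold for every $k\ge1$, where $r=r(f^k)$ and $\kappa=\kappa(f^k)$.
\begin{enumerate}[(a)]
\item If $L=1$, then $r=\min(n,k)$ and $\kappa=\binom{p_1}{r}$.
\item Let $L\ge2$. If $f$ is non-constant and the pre-activation of some hidden unit beyond the first layer has a zero, then $r=n$. Otherwise $Y$ is an affine function of $X^1$.
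\item If $r\ge1$, then (\ref{main_formula}) uses at most $2^rr!\,\kappa$ Gaussian integrals of dimension $r$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:generic}. Parts (a) and (b) give Table~\ref{tab:summary}. Part (c) shows that, among closed forms of minimal dimension, the number of $r$-dimensional integrals in (\ref{main_formula}) is within a factor $2^rr!$ of the minimum, whatever the widths and depth.

For one hidden layer and $n\ge2$ the count is known exactly. The variance formula of~\cite{TM} uses $\binom{p_1}{2}$ bivariate cdfs. By Theorems~\ref{thm:lower} and~\ref{thm:generic}(a), for almost all weights no closed form in 1D and 2D integrals uses fewer.

\section{Validation of the analytical expressions}\label{validation}

The checks in this section are exact calculations; we report no numerical experiments.

First take a single hidden layer, and let $(W_1,W_2)$ have mean $\mu$ and covariance $\Sigma$. By Lemma~\ref{lem:truncated} we may apply (\ref{low_moments}) to the polynomial $w_1w_2$ on the positive quadrant. Eliminating $\partial_1^2\Psi_2$ and $\partial_2^2\Psi_2$ by (\ref{repeated}) gives
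$$\EE X_1X_2=(\mu_1\mu_2+\Sigma_{12})\Psi_2+\mu_2\Sigma_{11}\partial_1\Psi_2+\mu_1\Sigma_{22}\partial_2\Psi_2+(\det\Sigma)\,\psi_2,$$
all evaluated at $(\mu;\Sigma)$. After substituting (\ref{conditional}), this is~\cite[Theorem 2]{TM}.

Next take the two-hidden-layer network $f(v)=((v_1)_+-(v_2)_+)_+$, with $k=1$, the Euclidean inner product and $o=(-2,1)$. Three flags have $P_F\ne0$, each ending at the origin:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$F_1$ & $\{B_F^Tv+b_F>0\}$ & $P_F$ & $2\sqrt{2\pi}\ \times$ contribution at $\lambda=0$, $\Lambda=I$\\
\hline
$v_1=0$ & $0<v_1/2<-v_2$ & $v_1$ & $1-1/\sqrt5$\\
$v_2=0$ & $0<-v_2<v_1/2$ & $v_2$ & $-1+2/\sqrt5$\\
$v_1=v_2$ & $0<(v_1-v_2)/3<v_1+v_2$ & $v_1-v_2$ & $\sqrt2-1/\sqrt5$\\
\hline
\end{tabular}
\end{center}
Hence $\EE Y=1/(2\sqrt\pi)$ for standard Gaussian input. Direct integration in polar coordinates gives the same value:
$$\EE Y=\frac{1}{2\sqrt{2\pi}}\left[\int_{-\pi/2}^0\cos\theta\,d\theta+\int_0^{\pi/4}(\cos\theta-\sin\theta)\,d\theta\right]=\frac1{2\sqrt\pi}.$$

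To illustrate the lower bound, take $f(v)=((v_1)_++(v_2)_++(v_3)_+-1)_+$. Near $(0,0,1)$, the jump of $f$ across $\{v_3=1\}$ is the polynomial $\pm(v_3-1)$ where $v_1,v_2<0$, and is zero elsewhere. Further jumps across $\{v_1=0\}$ and $\{v_2=0\}$ show that $r(f)=3$ and that $(0,0,1)$ is a junction. By symmetry there are at least three junctions. Any closed form for the mean therefore contains three trivariate integrals, or one of still higher dimension.

\section{Conclusions}\label{conclusions}

We have given exact expressions for all output moments of a ReLU network of any depth with Gaussian input, and shown that the dimension of the integrals in them cannot be lowered for any network. For almost all deep networks which do not collapse to one hidden layer, expressions of the type found in~\cite{TM} exist precisely when $\min(m,p_1)\le2$.

Our formula has polynomially many terms in the widths when $n$, $L$ and $k$ are fixed, so it is best suited to models with few uncertain inputs. The lower bounds concern exact formulae valid on an open set of input distributions. They do not preclude simpler formulae for special distributions, or efficient approximations. We leave open the exact minimum number of integrals for deep networks, within the factor $2^rr!$.

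\appendix

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

We begin by decomposing $g$ into polynomials supported on cones.

\begin{lemma}\label{lem:cones}
For almost every $v$, with $j$ denoting the length of $F$,
\begin{equation}\label{cones}
g_v=\sum_FP_F\,\one\{1<s_1(v)<\cdots<s_j(v)\}.
\end{equation}
Moreover, if $F$ has length $r(g)$, then $\Delta_Fg$ is the same at all regular points of its last flat.
\end{lemma}

\begin{proof}
We prove (\ref{cones}) by induction on the dimension, for any locally constant vector-valued function $u$ on the regular points, in place of $v\mapsto g_v$. Dimension zero is trivial. For almost every $v$, the segment from $o$ to $v$ meets no flat of codimension two or more. It crosses a hyperplane $F_1$ exactly when $s_1(v)>1$, passing to the positive side at the point $\pi(v)=o+(v-o)/s_1(v)$. Hence
\begin{equation}\label{telescope}
u(v)=u(o)+\sum_{F_1}\one\{s_1(v)>1\}\,\Delta_{F_0F_1}u(\pi(v)).
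\end{equation}
Apply the inductive hypothesis to $\Delta_{F_0F_1}u$ on $F_1$, with reference point $o_1$. This is legitimate because the preimage under $\pi$ of a null subset of $F_1$ is null. In any flat inside $F_1$, the points nearest to $o$ and to $o_1$ coincide. For $i\ge2$ the vector $o_i-o_{i-1}$ is orthogonal to $o_1-o$, so the functions $s_i$ are also unchanged. Since $s_i(\pi(v))=s_i(v)/s_1(v)$, we obtain (\ref{cones}).

If $F$ has length $r(g)$, then all further jumps of $\Delta_Fg$ vanish. Applying (\ref{telescope}) within the last flat of $F$ shows that $\Delta_Fg$ is constant.
\end{proof}

\begin{lemma}\label{lem:truncated}
Let $B\in\RR^{m\times j}$ have rank $j$, and put $\mu=B^T\lambda+b$ and $\Sigma=B^T\Lambda B$. For a polynomial $P$ of degree at most $k$,
$$\EE\left[P(V)\one\{B^TV+b>0\}\right]=\sum_{|\alpha|\le k}\frac{1}{\alpha!}\EE\left[((B^T\Lambda\nabla)^\alpha P)(V)\right]\partial^\alpha\Psi_j(\mu;\Sigma).$$
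\end{lemma}

\begin{proof}
Completing the square, as in~\cite{Tallis}, gives
$$\EE\left[e^{\theta^TV}\one\{B^TV+b>0\}\right]=\EE\left[e^{\theta^TV}\right]\Psi_j(\mu+B^T\Lambda\theta;\Sigma).$$
Expand the last factor about $\mu$ and apply $P(\nabla_\theta)$ at $\theta=0$. This operation sends $(B^T\Lambda\theta)^\alpha e^{\theta^Tv}=(B^T\Lambda\nabla_v)^\alpha e^{\theta^Tv}$ to $((B^T\Lambda\nabla)^\alpha P)(v)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:formula}:} The indicator in (\ref{cones}) is $\one\{B_F^Tv+b_F>0\}$, and $P_F=0$ unless $F$ is critical. So (\ref{main_formula}) follows from the two lemmas.

To count flags, write $g=\sum_\tau(f^\tau)^k\one_{R_\tau}$ almost everywhere, summing over regions with non-empty interior. Layer $l$ splits each region of the preceding layers by at most $p_l$ hyperplanes, whose normals span at most $n$ dimensions. This produces at most $\sum_{i\le n}\binom{p_l}{i}\le(p_l+1)^n$ pieces, so there are at most $\prod_l(p_l+1)^n$ terms.

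Jumps are linear, so a flag critical for $g$ is critical for some $\one_{R_\tau}$. The jump of the indicator of a convex polyhedron across a hyperplane is zero unless the hyperplane contains a facet, in which case it is the indicator of that facet up to sign. By induction we have the following fact.
\begin{itemize}
\item[$(*)$] A critical flag of the indicator of a convex polyhedron consists of the affine hulls of a chain of faces, and its jump is the indicator of the last face up to sign.
\end{itemize}
Each $F_i$ is therefore the intersection of $F_{i-1}$ with the zero set of one of the $N$ functions $\ell^\tau_{i'}$. This allows at most $\sum_{j\le n}N^j\le(N+1)^n$ flags for each region.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We restrict to the curve $t\mapsto(\lambda,\Lambda/t^2)$, on which the moments become combinations of iterated integrals. We then study derivations which commute with $d/dt$. Each junction supplies an independent $r$-fold commutator of such derivations, whereas a Gaussian integral of dimension $j$ can account for at most $\nu(j,r)$ of them.

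\subsection{Reduction to iterated integrals}

Use the reference point $o=\lambda$ and the inner product $\langle x,y\rangle=x^T\Lambda^{-1}y$. For a flat $G$, let $q_G$ be its squared distance from $\lambda$, which is a rational function of $(\lambda,\Lambda)$. Call a pair of flats $G\subset G'$ \emph{adjacent} if their dimensions differ by one.

\begin{lemma}\label{lem:choice}
For a dense open set of pairs $(\lambda,\Lambda)$:
\begin{enumerate}[(a)]
\item the numbers $q_G$ are distinct for distinct flats;
\item the numbers $q_G-q_{G'}$ are distinct for distinct adjacent pairs;
\item $P_F(\lambda)\ne0$ for every critical flag of length $r(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b) it suffices to show that the rational functions are distinct. The function $q_G$ vanishes exactly when $\lambda\in G$, so it determines $G$. Note that (a) forces the nearest point of each flat to be regular, as we require of a reference point.

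The function $q_G-q_{G'}$ vanishes exactly when the point of $G'$ nearest to $\lambda$ lies in $G$. If $\lambda\in G'$, that point is $\lambda$. If $\lambda\notin G'$, it can be made any prescribed $y\in G'$, by choosing an inner product for which $y-\lambda$ is orthogonal to $G'$. So $G$ is the set of $\lambda$ at which $q_G-q_{G'}$ vanishes for all $\Lambda$. The function therefore determines $G$, hence $q_{G'}$, and hence $G'$.

In (c), Lemma~\ref{lem:cones} shows that $P_F$ is a non-zero polynomial which is independent of $(\lambda,\Lambda)$ up to sign.
\end{proof}

Fix such a pair in $U$. In the case of the variance, require (c) for both $f$ and $f^2$. For $t>0$ and $Z\sim\mathcal N(0,\Lambda)$, put
$$M_g(t)=\EE\,g(\lambda+Z/t),\qquad Q_F^g(t)=\EE\,P_F(\lambda+Z/t).$$
Then $Q_F^g$ is a polynomial in $1/t$ with constant term $P_F(\lambda)$. By (c), it is non-zero when $F$ is critical of length $r(g)$.

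For $a>0$ let $\phi_a(t)=a(2\pi)^{-1/2}e^{-a^2t^2/2}$. A \emph{word} $w=a_1\ldots a_j$ is a sequence of positive numbers, called its \emph{letters}. Define $I_\emptyset=1$ and
\begin{equation}\label{iterated}
I_w(t)=\int_{t<t_1<\cdots<t_j}\prod_{i=1}^j\phi_{a_i}(t_i)\,dt_i,\qquad\text{so that}\qquad I_w'=-\phi_{a_1}I_{a_2\ldots a_j}.
\end{equation}
These extend to entire functions. The word of a flag is $w(F)=h_1\ldots h_j$. Since $h_i^2=q_{F_i}-q_{F_{i-1}}$, the squares of its letters sum to $q_{F_j}$. By Lemma~\ref{lem:choice}(b),
\begin{equation}\label{letters}
\text{the letters of $w(F)$ are distinct, and the set of these letters determines $F$.}
\end{equation}

\begin{lemma}\label{lem:reduction}
For $r\ge r(g)$, the function $M_g-\sum_{F\text{ of length }r}Q_F^gI_{w(F)}$ is a finite linear combination of integrals $I_w$ with $w$ of length less than $r$. The coefficients are polynomials in $t$, $1/t$ and finitely many $\phi_a$.
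\end{lemma}

\begin{proof}
For a flag $F$ of length $j$ we have $s_i(\lambda+Z/t)=T_i/t$, where the $T_i$ are independent with densities $\phi_{h_i}$. The conditional expectation of $P_F(\lambda+Z/t)$ given $T_1,\ldots,T_j$ is a polynomial in these variables and $1/t$, with mean $Q_F^g$. By Lemma~\ref{lem:cones}, it therefore suffices to show the following for univariate polynomials $R_i$, with $\bar R_i=\int_\RR R_i\phi_{a_i}$: the difference
$$\int_{t<t_1<\cdots<t_j}\prod_{i=1}^jR_i(t_i)\phi_{a_i}(t_i)\,dt_i\ -\ \bar R_1\cdots\bar R_j\,I_{a_1\ldots a_j}(t)$$
is a combination of the stated kind, involving only words of length less than $j$.

The map $R\mapsto R'-a^2tR$ raises degrees by exactly one, so its image is complementary to the constants. Hence $R_i\phi_{a_i}=\bar R_i\phi_{a_i}+(\tilde R_i\phi_{a_i})'$ for some polynomial $\tilde R_i$. Make this substitution for one $i$ at a time. In the derivative term, integrate out $t_i$ between $t_{i-1}$ and $t_{i+1}$, where $t_0=t$ and $t_{j+1}=\infty$. Since $\phi_a\phi_b$ is a multiple of $\phi_{\sqrt{a^2+b^2}}$, this leaves integrals of the same type in $j-1$ variables, possibly multiplied by $\tilde R_1(t)\phi_{a_1}(t)$. Induction on $j$ completes the proof.
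\end{proof}

\subsection{Derivations of a closed form}

Call a matrix function $\Theta(z)$, holomorphic near a point $z^0$ in finitely many variables, a \emph{system} if it takes invertible values in a unital algebra $\fh$ of complex matrices and
$$\partial\Theta/\partial z_a=C_a(z)\Theta,$$
where each $C_a$ is a matrix of rational functions regular at $z^0$. The functions $e^z$ and $\left(\begin{smallmatrix}1&\log z\\0&1\end{smallmatrix}\right)$ are systems for which $\fh$ may be taken commutative.

\begin{lemma}\label{lem:system}
Near any real $(x,\Sigma)$ with $\Sigma$ positive definite, $\Psi_j(x;\Sigma)$ is an entry of a system. Its algebra $\fh_j$ consists of the matrices indexed by subsets $S,T\subseteq\{1,\ldots,j\}$ whose $(S,T)$ entry vanishes unless $S\subseteq T$.
\end{lemma}

\begin{proof}
Put $\Theta_{S,T}=\partial_S\Psi_{|T|}(x_T;\Sigma_{TT})$. This matrix is analytic and lies in $\fh_j$. Its diagonal entries are densities, so it is invertible.

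For $S\subseteq T$ we have $\Theta_{S,T}=\omega*\psi_j$, where $\omega$ is the product of a Dirac mass at $0$ in each coordinate in $S$, Lebesgue measure on $(0,\infty)$ in each coordinate in $T\setminus S$, and Lebesgue measure on $\RR$ in the others. Since $(x_i+\sum_l\Sigma_{il}\partial_l)\psi_j(x-y;\Sigma)=y_i\psi_j(x-y;\Sigma)$, it follows that
$$\Big(x_i+\sum_l\Sigma_{il}\partial_l\Big)\Theta_{S,T}=0\qquad\text{for }i\in S.$$
This is trivially true for $S\not\subseteq T$ too. Solving these equations gives (\ref{repeated}), with $\Theta_{S,T}$ in place of $\partial_S\Psi_j$. Also $\partial_l\Theta_{S,T}=\Theta_{S\cup\{l\},T}$ for $l\notin S$. The coefficients do not depend on $T$, so $\partial_i\Theta=C_i\Theta$ for rational $C_i$ whose denominators are principal minors of $\Sigma$.

Finally, the heat equation for $\psi_j$ gives $\partial\Theta/\partial\Sigma_{il}=\partial_i\partial_l\Theta$ for $i<l$ and $\partial\Theta/\partial\Sigma_{ii}=\frac12\partial_i^2\Theta$. These have the required form because $\partial_i\partial_l\Theta=(\partial_iC_l+C_lC_i)\Theta$.
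\end{proof}

We work in the field of germs of meromorphic functions at $t=1$, with $D=d/dt$. A \emph{tower} is a chain of subfields $\CC(t)=K_0\subseteq K_1\subseteq\cdots\subseteq K$ with finitely many steps, each of one of two kinds. An \emph{algebraic step} adjoins an algebraic element. A \emph{system step} adjoins all entries of $\Theta(u)$, where $\Theta$ is a system and $u$ is a tuple of holomorphic germs in the preceding field with $u(1)=z^0$. Each field in a tower is closed under $D$.

All derivations below are $\CC$-linear. For a system step and a derivation $\delta$ of $K$, abbreviate $\Theta(u)$ to $\Theta$ and define matrices $C(\delta)$ and $\Omega(\delta)$ in $K\otimes\fh$ by
\begin{equation}\label{Omega_def}
C(\delta)=\sum_aC_a(u)\,\delta u_a,\qquad\delta\Theta=C(\delta)\Theta+\Theta\,\Omega(\delta).
\end{equation}
Let $\fg$ be the complex Lie algebra of derivations $\delta$ of $K$ with $\delta t=0$ and $\delta D=D\delta$.

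\begin{lemma}\label{lem:derivations}
For any tower, the following hold.
\begin{enumerate}[(a)]
\item For each system step, $\Omega$ restricts to a Lie algebra homomorphism $\fg\to\fh$.
\item Each $\delta\in\fg$ preserves each $K_i$. It vanishes on $K_i$ if $\Omega(\delta)=0$ for all system steps up to $K_i$.
\item An element of $K$ annihilated by all of $\fg$ is algebraic over $\CC(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equality of the mixed partial derivatives of $\Theta(z)$ gives $\partial_aC_b-\partial_bC_a=[C_a,C_b]$. For any derivations $\delta,\delta'$ of $K$, therefore,
$$\delta C(\delta')-\delta'C(\delta)=C([\delta,\delta'])+[C(\delta),C(\delta')].$$
Expanding $(\delta\delta'-\delta'\delta)\Theta$ by (\ref{Omega_def}) and using this identity, we obtain
\begin{equation}\label{structure}
\Omega([\delta,\delta'])=\delta\,\Omega(\delta')-\delta'\,\Omega(\delta)+[\Omega(\delta),\Omega(\delta')].
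\end{equation}
The chain rule says that $\Omega(D)=0$, so
\begin{equation}\label{D_Omega}
\Omega([D,\delta])=D\,\Omega(\delta).
\end{equation}
For $\delta\in\fg$, the matrix $\Omega(\delta)$ is thus constant, and (a) follows from (\ref{structure}).

Part (b) follows by induction up the tower, using (\ref{Omega_def}) at system steps and differentiating the minimal polynomial at algebraic steps. The same induction proves its second assertion for every $\delta$ in the $K$-vector space $\mathfrak d$ of all derivations of $K$ with $\delta t=0$.

For (c), consider the map sending $\delta\in\mathfrak d$ to the list of all entries of all the matrices $\Omega(\delta)$. It is $K$-linear, and we have just seen that it is injective. Since $[D,\delta]\in\mathfrak d$ for $\delta\in\mathfrak d$, its image is closed under $D$ by (\ref{D_Omega}). Take the reduced row echelon basis of the image. The derivative of a basis vector lies in the image and vanishes in all pivot positions, so it is zero. By (\ref{D_Omega}) and injectivity, the corresponding derivations commute with $D$. Hence $\fg$ spans $\mathfrak d$ over $K$. In characteristic zero, an element annihilated by all of $\mathfrak d$ is algebraic over $\CC(t)$.
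\end{proof}

\subsection{Completion of the proof}

Restrict the given closed form to the curve $(\lambda,\Lambda/t^2)$ near $t=1$. By Lemma~\ref{lem:system}, its members lie in the top field $E$ of a tower with one system step for each exponential, logarithm and Gaussian integral. In particular $E$ contains $M_{f^k}$, or $M_{f^2}-M_f^2$ in the case of the variance.

Choose a finite set $\cW$ of words, closed under taking contiguous subwords. We require it to contain the words of all flags, and all words $w$ and letters $a$ for which $I_w$ or $\phi_a$ occurs when Lemma~\ref{lem:reduction} is applied to the moments in question. For $a_1\ldots a_j\in\cW$, consider the upper triangular matrix
$$\Theta_{il}=\phi_{a_1}\cdots\phi_{a_i}I_{a_{i+1}\ldots a_l},\qquad0\le i\le l\le j.$$
It is a system in the variable $t$, because $\Theta_{il}'=-t(a_1^2+\cdots+a_i^2)\Theta_{il}-\Theta_{i+1,l}$, where $\Theta_{l+1,l}=0$. So we can continue the tower from $E$ to a field $K$ which contains $\phi_a$ and $I_w$ for all letters and words of $\cW$. Let $\fg$ be the Lie algebra of this longer tower, and let $\fn=[\fg,\fg]$.

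For $\delta\in\fg$, the functions $\phi_a$ and $\delta\phi_a$ satisfy the same first-order linear equation. So $\delta\phi_a=\chi_a(\delta)\phi_a$ for a linear functional $\chi_a:\fg\to\CC$, which vanishes on $\fn$. Let $\chi_w$ be the sum of $\chi_a$ over the letters of $w$. There are then linear functionals $\xi_w:\fg\to\CC$ such that
\begin{equation}\label{action}
\delta I_w=\chi_w(\delta)I_w+\sum_{w=w'w'',\ w''\ne\emptyset}\xi_{w''}(\delta)\,I_{w'}.
\end{equation}
Indeed, by (\ref{iterated}) and induction on length, the two sides have the same derivative when the term $w''=w$ is omitted, and we define $\xi_w(\delta)$ to be their constant difference.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[(a)]
\item If the sums of squares of the letters of $w,w'\in\cW$ differ, then $\chi_w\ne\chi_{w'}$.
\item For each letter $a$ of $\cW$ there is $\eta_a\in\fn$ with $\xi_a(\eta_a)=1$ and $\xi_b(\eta_a)=0$ for all other letters $b$.
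\end{enumerate}
\end{lemma}

\begin{proof}
We use the fact that an entire function algebraic over $\CC(t)$ is a polynomial. If (a) failed, then $\fg$ would annihilate $e^{\gamma t^2}$ for some $\gamma\ne0$, contradicting Lemma~\ref{lem:derivations}(c). In particular, the $\chi_a$ are distinct and non-zero.

From $\delta I_a=\chi_a(\delta)I_a+\xi_a(\delta)$ we obtain
\begin{equation}\label{cocycle}
\xi_a([\delta,\delta'])=\chi_a(\delta')\xi_a(\delta)-\chi_a(\delta)\xi_a(\delta').
\end{equation}
Suppose that $\xi_a$ vanishes on $\fn$. Then $\xi_a=\gamma\chi_a$ for a constant $\gamma$, and $\fg$ annihilates the entire function $R=(I_a+\gamma)/\phi_a$. So $R$ is a polynomial. But $R'=a^2tR-1$, which is impossible on comparing degrees.

Now choose $\delta$ for which the numbers $\chi_a(\delta)$ are distinct. For $\eta\in\fn$, (\ref{cocycle}) gives $\xi_a([\eta,\delta])=\chi_a(\delta)\xi_a(\eta)$. The restrictions of the $\xi_a$ to $\fn$ are thus non-zero eigenvectors of a single linear map with distinct eigenvalues. They are linearly independent, which proves (b).
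\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} Let $\mathcal R$ be the algebra generated by $t$, $1/t$ and the $\phi_a$ for letters $a$ of $\cW$. Let $\cM_j$ be the $\mathcal R$-span of the $I_w$ with $w\in\cW$ of length at most $j$, and put $\cM_{-1}=0$. By (\ref{action}), $\fg$ preserves each $\cM_j$. Elements of $\fn$ annihilate $\mathcal R$ and map $\cM_j$ into $\cM_{j-1}$. Hence any product of $r$ elements $\eta^1,\ldots,\eta^r\in\fn$ annihilates $\cM_{r-1}$, and (\ref{action}) gives
\begin{equation}\label{product}
\eta^1\cdots\eta^r\,I_{a_1\ldots a_r}=\xi_{a_1}(\eta^1)\cdots\xi_{a_r}(\eta^r).
\end{equation}
For a flag $F$ with word $h_1\ldots h_r$, define
$$\zeta_F=[\eta_{h_1},[\eta_{h_2},\ldots,[\eta_{h_{r-1}},\eta_{h_r}]\ldots]],$$
which is $\eta_{h_1}$ when $r=1$. This is a signed sum of products of the $\eta_{h_i}$ in various orders, and the original order occurs exactly once, with a plus sign. By (\ref{letters}) and (\ref{product}), $\zeta_FI_{w(F)}=1$, while $\zeta_FI_{w(F')}=0$ for every other flag $F'$ of length $r$. Lemma~\ref{lem:reduction} and (\ref{action}) now give, for each $g$ under consideration, each $\delta\in\fg$ and each integer $e\ge0$,
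\begin{equation}\label{extraction}
\zeta_F\,\delta^eM_g=\chi_{w(F)}(\delta)^e\,Q_F^g.
\end{equation}

Choose a set $\mathcal F$ of $\kappa$ critical flags of length $r$, one ending at each junction. For the variance, each is to be critical for $f$ or for $f^2$. By Lemmas~\ref{lem:choice}(a) and~\ref{lem:dual}(a), we can fix $\delta\in\fg$ such that the numbers $\chi_{w(F)}(\delta)$, $F\in\mathcal F$, are distinct.

Suppose that (\ref{lower_bound}) is false, and apply Lemma~\ref{lem:derivations}(a) to the system steps up to $E$. At an exponential or logarithm, $\Omega(\fn)=0$. At a Gaussian integral of dimension $j$, $\Omega(\fn)$ consists of matrices in $\fh_j$ with zero diagonal. A product of $r$ such matrices is supported on the pairs $S\subseteq T$ with $|T\setminus S|\ge r$, and there are $\nu(j,r)$ of these pairs. The same therefore holds for each $\Omega(\zeta_F)$.

Consequently, requiring $\zeta=\sum_{F\in\mathcal F}\gamma_F\zeta_F$ to satisfy $\Omega(\zeta)=0$ at all these steps imposes fewer than $\kappa$ homogeneous linear conditions on $\gamma\in\CC^\kappa$. Take a non-zero solution. By Lemma~\ref{lem:derivations}(b), $\zeta\delta^e$ vanishes on $E$ for every $e\ge0$.

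For the $k$th moment, $M_g\in E$ with $g=f^k$. So (\ref{extraction}) gives
\begin{equation}\label{vandermonde}
\zeta\delta^eM_g=\sum_{F\in\mathcal F}\gamma_F\,\chi_{w(F)}(\delta)^e\,Q_F^g=0\qquad\text{for all }e\ge0.
\end{equation}
Inverting a Vandermonde matrix, we find that $\gamma_FQ_F^g=0$ for all $F\in\mathcal F$. Each $Q_F^g$ is non-zero, so $\gamma=0$, a contradiction.

For the variance, it suffices to prove (\ref{vandermonde}) for both $g=f$ and $g=f^2$, since for each $F\in\mathcal F$ one of $Q_F^f$ and $Q_F^{f^2}$ is non-zero. Suppose inductively that $\zeta\delta^iM_f=0$ for $0\le i<e$. The Leibniz rule gives
$$0=\zeta\delta^e(M_{f^2}-M_f^2)=\zeta\delta^eM_{f^2}-2M_f\,\zeta\delta^eM_f.$$
By (\ref{extraction}), both $\zeta\delta^eM_{f^2}$ and $\zeta\delta^eM_f$ lie in $\CC(t)$. If the second were non-zero, then $M_f$ would lie in $\CC(t)$, which $\zeta\delta^e$ annihilates. So both are zero, and the induction continues.

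Finally, $\nu(j,r)=0$ for $j<r$ and $\nu(r,r)=1$, which gives the particular case stated after (\ref{lower_bound}).\hfill$\Box$

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Let $i$ be a hidden unit, and let $i'$ be a unit in a later layer or the output. Write $\theta^\tau(i,i')$ for the sum, over all paths from $i$ to $i'$ whose intermediate units lie in $\tau$, of the product of the weights on the path. Set $\theta^\tau(i,i')=0$ if $i'$ is not later than $i$.

\begin{lemma}\label{lem:generic}
For almost all weights and biases, the following hold for every pattern $\tau$.
\begin{enumerate}[(a)]
\item If some of the functions $\ell_1^\tau,\ldots,\ell_N^\tau,f^\tau$ have a common zero, then their gradients are linearly independent.
\item $\theta^\tau(i,i')\ne0$ whenever $i'$ is later than $i$ and $\tau$ meets every layer strictly between them.
\item Any $n$ columns of $A_1$ are linearly independent.
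\end{enumerate}
\end{lemma}

\begin{proof}
Parts (b) and (c) exclude the zeros of finitely many non-zero polynomials. For (a), fix the weights, which fixes the gradients. The constant terms are the image of the biases under a triangular linear map with unit diagonal. For a subfamily with dependent gradients, a common zero imposes a non-trivial linear condition on the constant terms, and so confines the biases to a null set. Now apply Fubini's theorem.
\end{proof}

We assume these properties for the rest of this appendix.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:generic}(a):} On expanding the power, $f^k$ is a sum of polynomials times indicators of intersections of at most $k$ half-spaces. So $r\le j:=\min(n,k)$ by $(*)$. By Lemma~\ref{lem:generic}(a) and (c), the flats of codimension $j$ correspond bijectively to sets of $j$ hidden units. It remains to show that each is the last flat of a critical flag.

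Let $w_1,\ldots,w_j$ be the pre-activations which vanish on such a flat. Near a regular point $v^*$ of it, $f=f^\tau+\sum_{i\le j}\beta_i(w_i)_+$ for some $\tau$, and $\beta_i\ne0$ by Lemma~\ref{lem:generic}(b). By Lemma~\ref{lem:generic}(a), $f^\tau$ does not vanish identically on the flat, so we may take $f^\tau(v^*)\ne0$. The jump at $v^*$ along the flag $F_i=\{w_1=\cdots=w_i=0\}$ is a mixed finite difference, equal to
$$\pm\frac{k!}{(k-j)!}\prod_{i=1}^j\beta_iw_i\int_{[0,1]^j}\Big(f^\tau+\sum_{i=1}^ju_i\beta_iw_i\Big)^{k-j}du.$$
The integral is non-zero at $v^*$, so this is a non-zero polynomial.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:generic}(b):} A pre-activation without zeros has constant sign. If no pre-activation beyond the first layer has a zero, then $Y$ is therefore affine in $X^1$. The same is true if $f$ is constant. Otherwise, let $l\ge2$ be the last hidden layer containing a unit $z$ whose pre-activation has a zero. Each later hidden layer contains a unit which is always positive, since $f$ is non-constant.

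We first find a point where $n$ units vanish. Let $\mathcal U$ consist of $z$ and all units in layers before $l$. Among the zeros of the pre-activation of $z$, choose $v^*$ so that the set $S$ of units in $\mathcal U$ with zero pre-activation is as large as possible. Let $\tau$ be the set of units which are positive at $v^*$, and put $w_i=\ell_i^\tau$ for $i\in S$.

Suppose $|S|<n$. As $A_1$ has rank $n$, there is a line through $v^*$ on which all the $w_i$ vanish but some first-layer pre-activation is non-constant. Move along it, in a suitable direction, until one of the $\ell_i^\tau$ with $i\in\mathcal U\setminus S$ first vanishes. By induction over the layers, the pre-activations in $\mathcal U$ equal the $\ell_i^\tau$ on this closed segment. Its endpoint contradicts the choice of $v^*$.

So $|S|\ge n$. All gradients lie in a space of dimension $n$, so Lemma~\ref{lem:generic}(a) shows that $|S|=n$, that the $\nabla w_i$ are independent, that no other pre-activation vanishes at $v^*$, and that $f(v^*)\ne0$. Since $\nabla w_z\ne0$, the pattern $\tau$ meets every layer before $l$.

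Next we compute the jump across $F_1=\{w_z=0\}$ near $v^*$. Put $S_0=S\setminus\{z\}$. Each $\ell_i^{\tau\cup T}$ is a sum over paths leading to $i$ from an input or a bias. Grouping these paths by their first intermediate unit in $T$ gives
\begin{equation}\label{bending}
\ell_i^{\tau\cup T}=w_i+\sum_{i'\in T}\theta^{\tau\cup T}(i',i)\,w_{i'}\qquad\text{for }i\in S,\ T\subseteq S_0.
\end{equation}
When $i=z$, all these coefficients are non-zero by Lemma~\ref{lem:generic}(b). The zero set of (\ref{bending}) is therefore a hyperplane of $\cA$ different from $F_1$, except when $i=z$ and $T=\emptyset$.

Let $v$ be a regular point of $F_1$ near $v^*$, and let $T$ be the set of units of $S_0$ which are positive at $v$. If $T\ne\emptyset$, then no pre-activation vanishes at $v$, and the jump there is zero. By induction over the layers, $T=\emptyset$ exactly when $w_i(v)<0$ for all $i\in S_0$. In that case $f=f^\tau+\theta\cdot(w_z)_+$ near $v$, where $\theta=\theta^\tau(z,\text{output})\ne0$. Thus, near $v^*$,
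$$\Delta_{F_0F_1}f^k(v)=\pm P\,\one\{w_i(v)<0\text{ for all }i\in S_0\},\qquad P=(f^\tau+\theta w_z)^k-(f^\tau)^k.$$
The polynomial $P$ is non-zero, because $\nabla P(v^*)=k\theta f(v^*)^{k-1}\nabla w_z$. Intersecting $F_1$ successively with the $n-1$ hyperplanes $\{w_i=0\}$, $i\in S_0$, gives a flag of length $n$ whose jump near $v^*$ is $\pm P$. Hence $r=n$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:generic}(c):} We count the critical flags of length $r$ which end at a given junction $G$. Take a regular point $v^*$ of $G$. Let $S$ and $\tau$ be the sets of units whose pre-activations are respectively zero and positive there. The hyperplanes $\{\ell_i^\tau=0\}$, $i\in S$, have independent normals by Lemma~\ref{lem:generic}(a), and they contain $G$ by regularity. So $|S|\le r$.

By Lemma~\ref{lem:cones}, each flag being counted has non-zero jump at $v^*$. It therefore has non-zero jump at $v^*$ for some $\one_{R_{\tau'}}$, and necessarily $\tau\subseteq\tau'\subseteq\tau\cup S$. There are at most $2^r$ such patterns. For each, $(*)$ shows that the flag is obtained by intersecting hyperplanes $\{\ell_i^{\tau'}=0\}$, $i\in S$, in one of at most $r!$ orders.\hfill$\Box$

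\section{Extension of the analytical results}

\subsection{Singular input covariance}

If $\Lambda$ has rank $m'<m$, write $V=\lambda+BZ$ with $Z$ standard Gaussian in $\RR^{m'}$, and absorb $\lambda$ and $B$ into the first layer. Theorem~\ref{thm:formula} applies to the resulting network and uses integrals of dimension at most $\min(m',p_1)$. Constant or perfectly correlated hidden units need no separate treatment, because each $\Sigma_F$ is positive definite by construction.

\subsection{Other piecewise polynomial quantities}

The proofs of (\ref{main_formula}) and of (\ref{lower_bound}) for $\EE g(V)$ use only that $g$ is a polynomial of degree at most $k$ on each cell of a finite hyperplane arrangement. They therefore also apply to networks with leaky ReLU or Heaviside activations, skip connections or max-pooling. Taking $g=\one\{f\le y\}$, and adding the hyperplanes $\{f^\tau=y\}$ to $\cA$, gives a closed form of minimal dimension for the output cdf at any fixed $y$.

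\end{document}
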